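# Delta with partial knowledge: how many raters are needed to correct for chance when raters guess within a shared shortlist

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *multi-rater delta* coefficient $\Delta$ is the proportion of subjects on which $R$ raters agree not by chance. Its model assumes that a subject is either recognized or guessed among all $K$ categories. This article removes that assumption. Each subject has an unobserved shortlist of plausible categories, shared by the raters and arbitrarily distributed, within which the raters guess independently. Then $\Delta$ is the probability that the shortlist has one element. Four results are proved.

*i)* If each rater has an arbitrary positive guessing distribution on each shortlist, $\Delta$ is identified at every parameter value if and only if $R\ge K+1$. If $R\le K-1$, some tables are compatible with values of $\Delta$ arbitrarily close to both 0 and 1.

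*ii)* If each rater guesses in proportion to fixed unknown preferences, the threshold is $\max(3,K)$, and $\Delta$ then has a closed form. Three raters suffice for every $K$ when the shortlists are intervals of a scale or form a hierarchy.

*iii)* Under proportional guessing with $3\le R<K$, the worst-case ambiguity of $\Delta$ decreases exponentially in $R\log(1+R/L)$, and no faster. Here $L$ is the smaller of $K$ and a bound $\Lambda$ on the preference ratios.

*iv)* Under proportional guessing, in a large-panel limit with $R/\Lambda\to\tau$, the minimax error from $n$ subjects is $n^{-\min(1,e^\tau-1)/2+o(1)}$.

**Keywords:** *Delta* agreement; identifiability; inclusion–exclusion; minimax estimation; nominal agreement; partial knowledge.

## 1. Introduction

When $R$ raters classify $n$ subjects into $K$ categories, some of their agreements are accidental. How many should be discounted depends on how the raters behave when they are unsure (Uebersax 1987). For this reason several coefficients have been derived from explicit response models (Aickin 1990, Klauer & Batchelder 1996, Martín Andrés & Femia Marzo 2004, Moss 2023).

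For many raters, Martín Andrés & Álvarez Hernández (2019) proposed the *multi-rater delta* model. Either all the raters recognize the subject, or each of them guesses from a personal distribution over the $K$ categories. The probability $\Delta$ of recognition is a proportion of subjects, it splits into contributions of the categories, and it does not depend on how the agreements are distributed among them.

This interpretation of $\Delta$ rests on knowledge being all or nothing. In practice a rater may exclude most diagnoses and hesitate between two. Such partial knowledge has long been discussed for multiple-choice tests (Coombs *et al.* 1956). It produces more accidental agreements than guessing over the whole scale, and the *delta* model can count them as real. The three-rater example of Martín Andrés & Álvarez Hernández shows a sign of it: their fitted model predicts 13.7 subjects with three different answers, and only 4 are observed.

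The first aim of this article is to decide when $\Delta$ can still be recovered if the subjects are narrowed down to unobserved shortlists, common to the raters, with no restriction on the distribution of the shortlists. The second aim is to measure what is lost when the panel is too small. The third is to find how accurately $\Delta$ can be estimated from a sample.

The resulting model has $2^K-1$ latent classes. Its proportional version belongs to the subject-by-rater models of Darroch & McCloud (1986) and Agresti & Lang (1993), with subject effects equal to 0 or 1. It is also a model of choice from unobserved choice sets (Manski 1977). In that literature, Aguiar & Kashaev (2019) obtain identification from three or more choices under a linear independence condition. Akchen & Mitrofanov (2023) identify the distribution of the sets by varying the alternatives offered. General results for latent class models (Allman *et al.* 2009) give identification outside an exceptional set of parameters. Here the categories offered are fixed, no rank condition is imposed, and the thresholds refer to identification at every parameter value.

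Several tools come from other areas. The bounds of Section 3.3 use approximate inclusion–exclusion (Linial & Nisan 1990, Kahn *et al.* 1996) and a polynomial approximation theorem of Buhrman *et al.* (1999). The exponent of Section 4.2 is the one found for lossy population recovery by Polyanskiy *et al.* (2017), following Moitra & Saks (2013), and the proof adapts their complex-analytic method. In those problems the observation mechanism is known. Here it depends on unknown preferences that differ between raters.

Section 2 defines the models. Section 3 deals with identification and Section 4 with estimation. Section 5 gives examples and Section 6 the conclusions. The proofs are in Appendices A to D.

## 2. Models with partial knowledge

Let $R,K\ge2$. A response pattern is $y=(i_1,\dots,i_R)$, where $i_r$ is the answer $Y_r$ of rater $r$. Let $S(y)$ be the set of categories that occur in $y$. The *table* is the collection of the probabilities $p_y$.

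Each subject has a non-empty *shortlist* $A\subseteq\{1,\dots,K\}$, which occurs with probability $w_A\ge0$. Given $A$, the raters answer independently. Rater $r$ chooses $i\in A$ with probability $\pi^A_{ir}>0$ and never answers outside $A$. Hence

$$p_y=\sum_{A\supseteq S(y)}w_A\prod_{r=1}^R\pi^A_{i_rr},\qquad \alpha_i=w_{\{i\}},\qquad \Delta=\sum_{i=1}^K\alpha_i. \tag{1}$$

A shortlist is *in use* if $w_A>0$ and *ambiguous* if $|A|\ge2$. Agreement on an ambiguous shortlist is due to chance.

Two versions are considered. Under *free guessing* the distributions $\pi^A_{\cdot r}$ are unrestricted. Under *proportional guessing* each rater has unknown preferences $\pi_{ir}>0$ and follows the rule of Luce (1959):

$$\pi^A_{ir}=\frac{\pi_{ir}}{\pi_r(A)},\qquad \pi_r(A)=\sum_{j\in A}\pi_{jr}. \tag{2}$$

The preferences need not be normalized. Their *imbalance* is at most $\Lambda\ge1$ if $\pi_{ir}\le\Lambda\pi_{jr}$ for all $i,j,r$, and $\Lambda=\infty$ means no restriction. The *multi-rater delta* model, with $\alpha_i\ge0$ and $\pi_{ir}>0$, is the case in which the only ambiguous shortlist is the whole scale.

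The *ambiguity* of a class of models is the supremum of $|\Delta-\Delta'|$ over pairs of models in the class that have the same table. It is the worst-case uncertainty left by infinitely many subjects, and it is zero exactly when $\Delta$ is identified at every parameter value. It is written $W_F(R,K)$ for free guessing and $W(R,K,\Lambda)$ for proportional guessing with imbalance at most $\Lambda$.

## 3. Identification with many raters

### *3.1. Free guessing*

**Theorem 1.** *Under free guessing:*

*(a) If $R\ge K+1$, the table determines every $w_A$ and the guessing distributions on every shortlist in use. In particular $W_F(R,K)=0$.*

*(b) If $R=K$, then $W_F(R,K)>0$.*

*(c) If $R\le K-1$, then $W_F(R,K)=1$.*

Thus, with a large enough panel, correcting for chance requires no assumption on the form of the guessing distributions. With two raters fewer than the threshold, no worst-case guarantee remains. The examples for (c) use guessing probabilities close to zero. The same extreme probabilities are allowed below when $\Lambda=\infty$, but the outcome there is very different.

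### *3.2. Proportional guessing*

Call two categories $i\ne j$ *linked* if some shortlist in use contains both. If $i,j$ are linked and $r,s,t$ are distinct raters, then

$$\theta_{ijr}:=\frac{\pi_{jr}}{\pi_{ir}}=\frac{\Pr(Y_r=j,\;Y_s=j,\;Y_t=i)}{\Pr(Y_r=i,\;Y_s=j,\;Y_t=i)}. \tag{3}$$

Cancelling the latent set in this way is the conditional logit device used for unobserved choice sets (see Crawford *et al.* 2021). Put $\theta_{iir}=1$. For $1\le|S|\le R$, $i\in S$ and $0\le k\le R-1$, define

$$Z_i(S)=\sum_{y:\,S(y)=S}\ \prod_{r=1}^R\theta_{i\,i_r\,r},\qquad \rho(S)=\sum_{i\in S}\frac1{Z_i(S)},\qquad M_k=\sum_{|S|=k+1}\rho(S)P_S, \tag{4}$$

where $P_S$ is the probability that the raters use exactly the categories in $S$.

When $R\ge3$, each $M_k$ is a function of the table, because $P_S>0$ implies that all the categories in $S$ are linked. The term $M_0$ is the raw proportion of unanimous agreements.

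**Theorem 2.** *Under proportional guessing:*

*(a) $W(R,K,\infty)=0$ if and only if $R\ge\max(3,K)$. In that case the table determines every $w_A$, and*

$$\Delta=M_0-M_1+M_2-\dots+(-1)^{K-1}M_{K-1}. \tag{5}$$

*(b) Let $R\ge3$ and let $K$ be arbitrary. Suppose that the shortlists in use satisfy one of the following conditions:*

- *they are intervals for some ordering of the categories;*
- *any two of them are nested or disjoint;*
- *fewer than $2^R-R-1$ of them are ambiguous.*

*Then every proportional model with the same table has the same weights $w_A$. If $K>R$, the number $2^R-R-1$ cannot be increased.*

The correction terms in (5) involve only the non-unanimous cells. So $\Delta$ keeps the defining property of *delta*: it does not depend on how the agreements are divided among the categories.

In (b), no condition is placed on the shortlists of the competing model, so the ordering or hierarchy need not be known. In particular, if the *multi-rater delta* model holds with $R\ge3$, $\alpha_i\ge0$ and $\pi_{ir}>0$, no proportional model can explain its table with a different $\Delta$. This fails for two raters (Section 5).

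### *3.3. Proportional guessing with fewer raters than categories*

Let $q(m)=\sum_{k=0}^{R-1}c_k\binom mk$ be any polynomial of degree at most $R-1$. Appendix B shows that

$$\Big|\sum_{k}c_kM_k-\Delta\Big|\le\beta(q):=\max_{m=0,\dots,K-1}\frac{|q(m)-\delta_{m0}|}{(1+m/\Lambda)^{R-1}}, \tag{6}$$

where $\delta_{m0}$ is the Kronecker delta. Write

$$\mathcal E_d(N)=\min_{\deg q\le d}\ \max_{m=0,\dots,N}|q(m)-\delta_{m0}|.$$

**Theorem 3.** *Assume proportional guessing and $3\le R<K$.*

*(a) $W(R,K,\infty)=2\,\mathcal E_{R-1}(K-1)$.*

*(b) There are absolute constants $c,C>0$ such that, for every $1\le\Lambda\le\infty$,*

$$e^{-C\Phi}\le W(R,K,\Lambda)\le Ce^{-c\Phi},\qquad \Phi=R\log\Big(1+\frac RL\Big),\quad L=\min(K,\Lambda). \tag{7}$$

Suppose that at least three raters are used and that the ambiguity must not exceed $\varepsilon\le1/2$. With no bound on the imbalance, the number of raters that is necessary and sufficient has order $\min\{K,\sqrt{K\log(1/\varepsilon)}\}$. Under free guessing at least $K$ are necessary, so rule (2) gives a quadratic saving for fixed $\varepsilon$. If the imbalance is bounded by a constant, a panel of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ suffices as $\varepsilon\to0$, however many categories there are.

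## 4. Estimation under proportional guessing

In this section $R\ge3$, a finite bound $\Lambda$ on the imbalance is known, and the $n$ subjects are independent. The minimax error is

$$\mathcal R_n=\inf_{\hat\Delta}\ \sup_{w,\pi}\ \mathbb E|\hat\Delta-\Delta|,$$

where the supremum is over all weights and all preferences with imbalance at most $\Lambda$.

### *4.1. General case*

For each $r$, fix two other raters $s,t$. Estimate (3) by the ratio of the observed proportions, truncated to $[1/\Lambda,\Lambda]$, using the value 1 if the denominator is zero. Substitute these estimates and the observed proportions $\bar P_S$ in (4), and put $\hat\Delta_q=\sum_kc_k\hat M_k$.

For $0\le k\le R-1$, let $z_k=\sum_y\Lambda^{-\#\{r:\,i_r\ne0\}}$, where the sum is over the patterns of length $R$ that use exactly the symbols $0,1,\dots,k$. Appendix D shows that, for every model in the class,

$$\mathbb E|\hat\Delta_q-\Delta|\le\beta(q)+\frac{5R(K\Lambda)^{7/2}}{\sqrt n}\,\gamma(q),\qquad\gamma(q)=\max_k\frac{|c_k|}{z_k}. \tag{8}$$

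If $R\ge K$, the coefficients of (5) give $\beta(q)=0$. For fixed $R,K,\Lambda$ the error is then $O(n^{-1/2})$ uniformly, including on the boundary where some weights vanish. If $R<K$, then $\mathcal R_n\ge W(R,K,\Lambda)/2$ for every $n$, and the polynomials of Appendix C give $\beta(q)\le Ce^{-c\Phi}$.

### *4.2. Large panels with strongly unbalanced preferences*

When one category dominates the guesses, the other members of a shortlist are seldom named. This can slow down estimation even when $\Delta$ is identified.

**Theorem 4.** *Assume proportional guessing. Let $R,K,\Lambda$ depend on $n\to\infty$ in such a way that*

$$\frac R\Lambda\to\tau\in(0,\infty),\qquad\frac{\min(R,K)}{\log n}\to\infty,\qquad RK=n^{o(1)}.$$

*Then*

$$\mathcal R_n=n^{-\frac12\min(1,\;e^\tau-1)+o(1)}. \tag{9}$$

In this regime the usual exponent $1/2$ is attained exactly when $\tau\ge\log2$, that is, when the panel has at least about $0.69\Lambda$ raters.

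## 5. Examples

First let $K=3$, let the shortlist be one of the three pairs with equal probabilities, and let the guesses be uniform. No subject is recognized, so $\Delta=0$. With two raters, $p_{ii}=1/6$ and $p_{ij}=1/12$ for $i\ne j$. The *delta* model fits this table perfectly and gives the value $1/4$. With three raters, $M_0=1/4$, $M_1=\frac13\cdot\frac34$ and $M_2=0$, so (5) gives the correct value 0.

The second example is the study of Dillon & Mulani (1984), with $R=K=3$ and $n=164$, as given in Table 2(a) of Martín Andrés & Álvarez Hernández (2019). Because the counts are small, the ratios were estimated by maximizing the likelihood of the patterns conditional on $S(y)$, instead of by (3). For raters 1, 2 and 3 this gives

$$\hat\pi_{1r}/\hat\pi_{2r}=.385,\ 3.14,\ .709\qquad\text{and}\qquad\hat\pi_{3r}/\hat\pi_{2r}=1.28,\ 2.11,\ .804.$$

From Table 1 and expression (5), $\hat\Delta=(100-16.1+1.6)/164=.521$. The raw agreement is .610 and the *multi-rater delta* is .550.

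**Table 1. Proportional model for the data of Dillon & Mulani (1984)**

| Set $S$ | {1} | {2} | {3} | {1,2} | {2,3} | {1,3} | {1,2,3} |
|---|---|---|---|---|---|---|---|
| $n\bar P_S$ | 56 | 20 | 24 | 37 | 19 | 4 | 4 |
| $\hat\rho(S)$ | 1 | 1 | 1 | .234 | .330 | .297 | .400 |
| $\hat w_S$ | .317 | .084 | .120 | .255 | .123 | .000 | .101 |

The weights come from inverting (B1) without sign constraints; before rounding, $\hat w_{\{1,3\}}\approx-.0004$. About 38% of the subjects are estimated to be narrowed down to two categories, and only 10% to be guessed over the whole scale. The shortlist of the two extreme categories receives no weight, although the order of the scale was not used. Pearson's statistic is about 15 on 14 degrees of freedom, which is only descriptive because many expected counts are small.

Finally, let $K=R+1$. Theorem 3(a) and expression (C3) give $W(R,R+1,\infty)=2^{1-R}$. With five raters and six categories, the ambiguity is therefore $1/16$ under proportional guessing and 1 under free guessing.

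## 6. Conclusions

The proportion of agreement not due to chance can be recovered without supposing that knowledge is all or nothing. For shared shortlists with an arbitrary distribution, this takes $K+1$ raters under free guessing and $\max(3,K)$ under proportional guessing. Under proportional guessing, three raters are enough for interval or hierarchical shortlists, and order $\sqrt K$ raters reduce the ambiguity to any fixed level.

Two assumptions remain: the raters share the shortlist, and they answer independently given it. The lower bounds concern the worst case, so a particular table may be more informative. The exact value of $W_F(K,K)$ has not been determined. The constants in (7) and (8) have not been optimized, and (8) is not intended as a practical standard error.

## APPENDICES

### A. Proof of Theorem 1

**(a)** Use downward induction on $|A|$. Suppose that the terms of (1) belonging to proper supersets of $A$ are known. Subtracting them from the cells with $S(y)=A$ leaves the numbers $w_A\prod_r\pi^A_{i_rr}$. These vanish if and only if $w_A=0$.

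If they do not vanish, fix a rater $r$. Since $R-1\ge|A|$, the other raters can be given answers that use exactly the categories of $A$. Letting $i_r$ run over $A$ then gives a vector proportional to $\pi^A_{\cdot r}$, which determines that distribution. Once this is done for every $r$, any one of the cells gives $w_A$.

For the other two parts, call an array an *$A$-component* if it is a tensor product of $R$ vectors that are positive on $A$ and zero elsewhere. Suppose that two non-zero sums of components are equal, and that each has at most one $A$-component for each $A$. Dividing by their common total gives two free models with the same table. The weight of $A$ is proportional to the total of its component.

**(b)** Let $\phi=(1,\dots,1)$ and $\psi=(2,\frac12,1,\dots,1)$. Let $\phi_A$ and $\psi_A$ be obtained by setting the coordinates outside $A$ to zero. The entry $y$ of $\sum_A(-1)^{|A|}\psi_A^{\otimes R}$ is

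$$\prod_r\psi_{i_r}\sum_{A\supseteq S(y)}(-1)^{|A|}.$$

This is zero unless $y$ uses every category. In that case $y$ is a permutation, because $R=K$, and the entry is $(-1)^K\prod_i\psi_i=(-1)^K$. The same holds for $\phi$. Therefore

$$\sum_{|A|\text{ even}}\phi_A^{\otimes R}+\sum_{|A|\text{ odd}}\psi_A^{\otimes R}=\sum_{|A|\text{ even}}\psi_A^{\otimes R}+\sum_{|A|\text{ odd}}\phi_A^{\otimes R}.$$

The singletons have total $2^K+2^{-K}+K-2$ on the left and $K$ on the right. So the two values of $\Delta$ differ.

**(c)** Label $R+1$ of the categories $0,1,\dots,R$, with unit vectors $e_0,\dots,e_R$, and let $0<\varepsilon<1$. For $B\subseteq\{1,\dots,R\}$, let $x_j$ be the indicator of $j\in B$ and put

$$h_B=\varepsilon\sum_{j=1}^Rx_je_j,\qquad v_r=\{1-(1-\varepsilon)x_r\}e_0+h_B\quad(r\le R-1),$$

$$F_B=v_1\otimes\dots\otimes v_{R-1}\otimes(e_0+h_B),\qquad F'_B=v_1\otimes\dots\otimes v_{R-1}\otimes(\varepsilon e_0+h_B).$$

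Both arrays are $(\{0\}\cup B)$-components. Their difference is $(1-\varepsilon)v_1\otimes\dots\otimes v_{R-1}\otimes e_0$, whose entries are polynomials of degree at most $R-1$ in $x_1,\dots,x_R$. Every monomial of such a polynomial omits a variable, so its alternating sum over $\{0,1\}^R$ is zero. Hence

$$\sum_{|B|\text{ even}}F_B+\sum_{|B|\text{ odd}}F'_B=\sum_{|B|\text{ even}}F'_B+\sum_{|B|\text{ odd}}F_B.$$

As $\varepsilon\to0$, the totals of $F_\emptyset$ and $F_{\{R\}}$ tend to 1, and all the other totals tend to 0. The only singleton shortlist corresponds to $B=\emptyset$. So $\Delta\to1$ on the left and $\Delta\to0$ on the right. ∎

### B. Proof of Theorem 2 and expression (6)

**Basic identities.** Both probabilities in (3) are sums over the shortlists that contain $i$ and $j$. Corresponding terms have ratio $\pi_{jr}/\pi_{ir}$, which proves (3).

By (1) and (2),

$$p_y=f(S(y))\prod_r\pi_{i_rr},\qquad f(S)=\sum_{A\supseteq S}g_A,\qquad g_A=\frac{w_A}{\prod_r\pi_r(A)}. \tag{B1}$$

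Let $u_i=\prod_r\pi_{ir}$. Then $P_S=u_iZ_i(S)f(S)$ for every $i\in S$, so $\rho(S)P_S=f(S)\sum_{i\in S}u_i$. For $i\in A$, there are $\binom{|A|-1}k$ subsets of $A$ of size $k+1$ that contain $i$. Thus

$$M_k=\sum_Aw_AU_A\binom{|A|-1}k,\qquad U_A=\sum_{i\in A}\prod_r\pi^A_{ir}, \tag{B2}$$

where $U_A$ is the probability of unanimity given $A$. Since $U_A=1$ for singletons,

$$\sum_kc_kM_k-\Delta=\sum_Aw_AU_A\{q(|A|-1)-\delta_{|A|-1,0}\}.$$

If $|A|=m+1$, every $\pi^A_{ir}$ is at most $(1+m/\Lambda)^{-1}$. Bounding $R-1$ factors and summing the last one over $i$ gives $U_A\le(1+m/\Lambda)^{-(R-1)}$. This proves (6).

If $R\ge K$, take $q(m)=\sum_{k<K}(-1)^k\binom mk$. It equals $\delta_{m0}$ for $0\le m\le K-1$, which proves (5).

**Uniqueness.** Let $R\ge3$, and let $(w,\pi)$ and $(w',\pi')$ have the same table. Two categories $i\ne j$ are linked exactly when $\Pr(Y_1=i,Y_2=j)>0$, so both models have the same linked pairs. By (3), $\pi$ and $\pi'$ give the same guessing distributions on every shortlist with $w'_A>0$. We may therefore replace $\pi'$ by $\pi$. Then (B1) gives $f(S)=f'(S)$ for $1\le|S|\le R$.

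Suppose that $w\ne w'$. The following parity argument is of the kind used by Kahle (2010) for marginal polytopes. Put $\eta_A=g'_A-g_A$, and choose $\eta_\emptyset$ so that $\sum_A\eta_A=0$. The function $\hat\eta(S)=\sum_{A\supseteq S}\eta_A$ vanishes for $|S|\le R$, but not identically. Let $T$ be a minimal set with $\hat\eta(T)\ne0$, so that $|T|\ge R+1$. By Möbius inversion, for every $B\subseteq T$,

$$\sum_{A:\,A\cap T=B}\eta_A=\sum_{S:\,B\subseteq S\subseteq T}(-1)^{|S|-|B|}\hat\eta(S)=(-1)^{|T|-|B|}\hat\eta(T).$$

This is negative for all the sets $B$ of one parity. Moreover, for non-empty $A$, $\eta_A<0$ implies $w_A>0$. Consequently, *every non-empty subset of $T$ of that parity equals $A\cap T$ for some shortlist with $w_A>0$.*

Each of the hypotheses excludes this.

- If $R\ge K$, there is no set $T$ of size $R+1$ or more.
- If the shortlists are intervals, take $t_1<t_2<t_3<t_4$ in $T$. Neither $\{t_1,t_3\}$ nor $\{t_1,t_2,t_4\}$ is the intersection of an interval with $T$.
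- A family of nested or disjoint sets consists of intervals when the categories are listed in the order of the leaves of its tree.
- The set $T$ has at least $2^{|T|-1}-|T|\ge2^R-R-1$ subsets of either parity with two or more elements. Each requires a different ambiguous shortlist.

**Sharpness.** Call a non-zero vector $(\eta_A)_{A\ne\emptyset}$ *null* if $\sum_{A\supseteq S}\eta_A=0$ whenever $1\le|S|\le R$. Fix any preferences, and use the positive and negative parts of $\eta$ as $g$ in (B1). They give the same array, and hence the same total $\sum_Ag_A\prod_r\pi_r(A)$. After division by this total they are two proportional models with the same table.

If $K>R$, take $|T|=R+1$ and $\eta_A=(-1)^{|A|}$ for non-empty $A\subseteq T$, with $\eta_A=0$ otherwise. This vector is null. The model on the even subsets has $\Delta=0$. The model on the odd subsets has $\Delta>0$ and exactly $2^R-R-1$ ambiguous shortlists.

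The only other case with $R<\max(3,K)$ is $R=K=2$. There free and proportional guessing coincide, and Theorem 1(b) applies. ∎

### C. Proof of Theorem 3

**Upper bounds.** Since $\sum_kc_kM_k$ is a function of the table, (6) gives

$$W(R,K,\Lambda)\le2\beta(q)\quad\text{whenever }\deg q\le d:=R-1. \tag{C1}$$

For $\Lambda=\infty$ this is the upper bound in (a).

The following theorem of Buhrman *et al.* (1999) will be used; see also de Wolf (2008, Theorem 1 and Section 2.2). *There is an absolute constant $C_1$ such that, for $2^{-N}\le\varepsilon\le1/3$, some polynomial of degree at most $C_1\sqrt{N\log(1/\varepsilon)}$ is within $\varepsilon$ of $\delta_{m0}$ at $m=0,\dots,N$.* We may take $C_1\ge2$. Together with $\mathcal E_d(N)\le1/2$, this gives

$$\mathcal E_d(N)\le2\exp\{-d^2/(C_1^2N)\}\qquad(d\le N).$$

*Case $d\ge9\Lambda$.* Here $L=\Lambda$. Take $q(m)=\prod_{l=1}^d(1-m/l)$. Then $q(0)=1$, and $|q(m)|=\binom{m-1}d\le m^d/d!$ for integers $m\ge1$. Hence

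$$\beta(q)\le\Lambda^d/d!\le(e\Lambda/d)^d\le(\Lambda/d)^{d/2}\le e^{-c\Phi}.$$

*Case $d<9\Lambda$.* Let $N=\min(K-1,\lceil17\Lambda\rceil)$, so that $d<N\le18L$. Let $q$ attain $\varepsilon=\mathcal E_d(N)$. The terms of $\beta(q)$ with $m\le N$ are at most $\varepsilon$.

If $N<m\le K-1$, then $N\ge17\Lambda$. Interpolate $q$ at $h,2h,\dots,(d+1)h$, where $h=\lfloor N/(d+1)\rfloor\ge N/(3d)$. Lagrange's formula gives

$$|q(m)|\le\varepsilon\sum_{j=0}^d\frac{m^d}{h^d\,j!\,(d-j)!}\le\varepsilon\Big(\frac{2em}{hd}\Big)^d\le\varepsilon\Big(\frac{6em}N\Big)^d\le\varepsilon\Big(\frac m\Lambda\Big)^d.$$

So $\beta(q)\le\varepsilon$. Since $\Phi\le R^2/L$, the upper bound in (7) follows.

**A construction for the lower bounds.** A sequence $\nu$ on $\{0,\dots,K-1\}$ has *order at least $R$* if $\sum_m\nu(m)q(m)=0$ for every $q$ of degree less than $R$. Equivalently, $(1-x)^R$ divides $\sum_m\nu(m)x^m$. Let $\nu$ be such a sequence, with $\nu(0)=1$.

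For finite $\Lambda$, give every rater preference 1 for category 1 and $1/\Lambda$ for the others. For $B\subseteq\{2,\dots,K\}$ with $|B|=m$, put

$$\eta_{\{1\}\cup B}=\nu(m)\Big/\binom{K-1}m,\qquad \eta_B=-\eta_{\{1\}\cup B}\quad(B\ne\emptyset).$$

This vector is null. If $1\notin S$, the terms of $\sum_{A\supseteq S}\eta_A$ cancel in pairs. If $1\in S$ and $|S|=k+1\le R$, the sum is $\sum_m\nu(m)\binom mk/\binom{K-1}k=0$.

The two models obtained from $\eta$ in Appendix B have equal totals before normalization. Therefore

$$W(R,K,\Lambda)\ge\frac{2\,|1-\nu(1)\Lambda^{-R}|}{\sum_m|\nu(m)|\{(1+m/\Lambda)^R+(m/\Lambda)^R\}}. \tag{C2}$$

Linear programming duality gives

$$\mathcal E_{R-1}(K-1)=\max\Big\{\frac1{\sum_m|\nu(m)|}:\ \nu(0)=1,\ \nu\text{ has order at least }R\Big\}. \tag{C3}$$

Letting $\Lambda\to\infty$ in (C2) completes the proof of (a).

**Lower bound in (7).** The ambiguity is non-decreasing in $\Lambda$, so we may take $\Lambda=L\le K$. If $\nu(1)\le0$, then (C2) gives

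$$W\ge\frac2{\sum_m|\nu(m)|(1+2m/L)^R}\ge\frac2{\sum_m|\nu(m)|e^{tm}},\qquad t=\frac{2R}L. \tag{C4}$$

If $L<8R$, take $\nu(m)=(-1)^m\binom Rm$. The first denominator is at most $2^R(1+2R/L)^R\le e^{C\Phi}$, as required.

Now let $L\ge8R$, so that $R^2/L\le2\Phi$. The sequence used is a variant of the dual polynomial of Špalek (2008). For integers $a\ge1$ and $h\ge2$, let

$$\omega(x)=x(x-1)\prod_{j=1}^a(x-hj^2).$$

Put $\nu_0(m)=\omega'(0)/\omega'(m)$ at the roots of $\omega$, and $\nu_0(m)=0$ elsewhere. These values are proportional to the weights of a divided difference on $a+2$ points, so $\nu_0$ has order at least $a+1$. Direct calculation gives $\nu_0(0)=1$ and

$$\nu_0(1)=-\prod_{j=1}^a\frac{hj^2}{hj^2-1},\qquad|\nu_0(hj^2)|=\frac2{hj^2-1}\cdot\frac{(a!)^2}{(a-j)!\,(a+j)!}\le\frac4{hj^2}e^{-j^2/(2a)}.$$

The inequality holds because the ratio of factorials equals $\prod_{l=1}^j\{1-j/(a+l)\}$. If $th\le1/(2a)$, it follows that

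$$\sum_m|\nu_0(m)|e^{tm}\le1+e^{4/h}+7/h\le2e^{7/h}.$$

Let $\nu$ be the $k$-fold convolution of $\nu_0$. It has order at least $ka$ and support in $[0,kha^2]$. Also $\nu(0)=1$, $\nu(1)<0$ and $\sum_m|\nu(m)|e^{tm}\le(2e^{7/h})^k$. It remains to choose $a,h,k$.

- If $L\ge8R^2$, take $k=1$, $a=R$ and $h=\lfloor L/(4R^2)\rfloor$. Then (C4) gives $W\ge e^{-7/h}\ge e^{-56R^2/L}$.
- If $8R\le L<8R^2$, take $h=2$, $a=\lfloor L/(8R)\rfloor$ and $k=\lceil R/a\rceil$. Then $k\le2R/a\le32R^2/L$, and (C4) gives $W\ge e^{-5k}$.

In both cases $th\le1/(2a)$, $ka\ge R$ and $kha^2\le L/2\le K-1$, so the sequence is admissible. ∎

### D. Proof of expression (8) and Theorem 4

**Expression (8).** Write $\gamma=\gamma(q)$. If $|S|=k+1$, both $Z_i(S)$ and its estimate are at least $z_k$. With the true ratios, the estimator would be a mean of $n$ independent terms bounded by $K\gamma$, with expectation $\sum_kc_kM_k$. Its mean absolute error would be at most $\beta(q)+K\gamma/\sqrt n$.

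Let $e_{ijr}=|\log\hat\theta_{ijr}-\log\theta_{ijr}|$. Then

$$\Big|\frac1{\hat Z_i(S)}-\frac1{Z_i(S)}\Big|\le\frac{|\log\hat Z_i(S)-\log Z_i(S)|}{z_k}\le\frac1{z_k}\sum_r\sum_{j\in S\setminus\{i\}}e_{ijr}.$$

So estimating the ratios changes the estimator by at most $\gamma\sum_r\sum_{i\ne j}e_{ijr}\bar h_{ij}$, where $\bar h_{ij}$ is the proportion of sampled subjects whose shortlist contains $i$ and $j$.

Fix $i,j,r$ and let $h=\mathbb E\bar h_{ij}$. If $h=0$, the corresponding term vanishes. Otherwise let $a$ and $b$ be the numerator and denominator in (3), with observed proportions $\bar a$ and $\bar b$. Every guessing probability is at least $1/(K\Lambda)$, so $b\ge h(K\Lambda)^{-3}$.

If $\bar b\ge b/2$, then $|\hat\theta-\theta|\le2|\bar a-\theta\bar b|/b$. If $\bar b<b/2$, then $|\hat\theta-\theta|\le\Lambda\le2\Lambda|\bar b-b|/b$. Moreover,

$$\mathbb E(\bar a-\theta\bar b)^2=\frac{a+\theta^2b}n\le\frac{2\Lambda^2b}n,\qquad\mathbb E(\bar b-b)^2\le\frac bn.$$

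Hence $\mathbb E(\hat\theta-\theta)^2\le12\Lambda^2/(nb)$. Since $e_{ijr}\le\Lambda|\hat\theta-\theta|$ and $\mathbb E\bar h_{ij}^2\le h$, the Cauchy–Schwarz inequality gives

$$\mathbb E(e_{ijr}\bar h_{ij})\le\sqrt{12}\,\Lambda^2(K\Lambda)^{3/2}/\sqrt n.$$

Summing at most $RK^2$ terms proves (8).

**Preliminaries for Theorem 4.** From now on $n$ is sufficiently large, and $D$ is an integer of order $\log n$. Thus $D=o(R)$ and $D=o(K)$.

Define $\tilde z_k$ in the same way as $z_k$, but without requiring the symbol 0 to occur. Group the patterns by the numbers of raters who use the symbols $1,\dots,k$. For every fixed $J$ and all $k\le D$, this gives

$$\Big\{\sum_{j=1}^J\frac1{j!}\Big(\frac{R-DJ}\Lambda\Big)^j\Big\}^k\le z_k\le\tilde z_k\le(e^{R/\Lambda}-1)^k.$$

Therefore, uniformly in $k\le D$,

$$z_k=\{e^\tau-1+o(1)\}^k,\qquad\tilde z_k=\{e^\tau-1+o(1)\}^k. \tag{D1}$$

For $1<b<2$, put $\sigma=1/(b-1)>1$ and $x(s)=b(s-1)/(s+1)$. This map sends $\operatorname{Re}s>0$ onto the disc $|x|<b$, and $\operatorname{Re}s>\sigma$ onto the disc $|x-1|<b-1$. Its inverse is $s=(b+x)/(b-x)$.

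**Upper bound in (9).** Fix $1<b<b'<\min(2,e^\tau)$. Put $\lambda=(\log n)/(2\sigma)$ and $H=e^{\lambda(\sigma-1)}/(\sigma-1)$. Define

$$c_k=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\sigma}\{x(s)-1\}^k\,e^{\lambda(s-1)}\frac{2\,ds}{s^2-1}.$$

These numbers are real by symmetry. Since $|s^2-1|\ge|s-1|^2$ on the line of integration, $|c_k|\le H(b-1)^k$.

The sum $\sum_kc_k\binom mk$ is the same integral with $x(s)^m$ in place of $\{x(s)-1\}^k$. Move the line to $\operatorname{Re}s=0$. The residue at $s=1$ is $\delta_{m0}$, and the new integral has modulus at most $e^{-\lambda}b^m$.

Choose $D$ of order $\log n$ with $\{(b-1)/(b'-1)\}^D\le1/n$, and let $q(m)=\sum_{k\le D}c_k\binom mk$. The omitted terms total at most $(H/n)\,b'^m$. Hence, for all integers $m\ge0$,

$$|q(m)-\delta_{m0}|\le2e^{-\lambda}b'^m.$$

Choose $\xi>0$ with $\tau\log(1+\xi)/\xi>\log b'$. If $m\le\xi\Lambda$, concavity of the logarithm gives $(1+m/\Lambda)^{R-1}\ge b'^m$. If $m>\xi\Lambda$, then $m\ge D$ and $|q(m)|\le H(em/D)^D$, so

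$$\frac{|q(m)|}{(1+m/\Lambda)^{R-1}}\le H\Big(\frac{e\Lambda}D\Big)^D(1+\xi)^{-(R-1-D)}=(1+\xi)^{-R+o(R)}\le\frac1n.$$

Thus $\beta(q)\le2e^{-\lambda}$. By (D1), $\gamma(q)\le H$. Expression (8) now gives

$$\mathcal R_n\le2e^{-\lambda}+n^{o(1)}H/\sqrt n=n^{-(b-1)/2+o(1)}.$$

Let $b$ increase to $\min(2,e^\tau)$.

**Lower bound in (9).** Suppose that the tables of two models have $\chi^2$ divergence at most $1/n$. The two samples then have Kullback–Leibler divergence at most 1, and total variation distance at most $2^{-1/2}$ by Pinsker's inequality. Le Cam's two-point argument gives

$$\mathcal R_n\ge\tfrac12(1-2^{-1/2})|\Delta-\Delta'|\ge|\Delta-\Delta'|/7. \tag{D2}$$

Take uniform preferences and the two shortlists $\{1\}$ and $\{1,2\}$, with $\Delta=1/2$ and $\Delta'=(1+n^{-1/2})/2$. The divergence between the laws of the shortlist is $1/n$, and that between the tables is no larger. So $\mathcal R_n\ge n^{-1/2}/14$, which settles the case $\tau\ge\log2$.

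Now let $\tau<\log2$. Fix $e^\tau<b'<b<2$ and $0<\xi<1$, and put $\lambda=(1+\xi)(\log n)/(2\sigma)$. Consider

$$G(x)=\exp\Big(-\lambda\frac{b+x}{b-x}\Big)=\sum_{m\ge0}\nu(m)x^m.$$

Then $\nu(0)=e^{-\lambda}$. Also $|G|\le1$ on $|x|<b$, so $|\nu(m)|\le b^{-m}$. On $|x-1|<b-1$ we have $|G|\le e^{-\lambda\sigma}=n^{-(1+\xi)/2}$.

Choose $D$ of order $\log n$ so that $\sum_{m>D}(b'/b)^m\le1/n$. Cauchy's inequality on the circle $|x-1|=b'-1$, applied to the truncated series, gives

$$\Big|\sum_{m\le D}\nu(m)\binom mk\Big|\le2n^{-(1+\xi)/2}(b'-1)^{-k}. \tag{D3}$$

Use the preferences of Appendix C. Draw $m$ from a distribution $v$, and let the shortlist consist of category 1 and $m$ other categories chosen uniformly. Then $\Delta=v(0)$.

By (B1), the likelihood ratio of two such models depends on $y$ only through $k=|S(y)\setminus\{1\}|$. It is therefore enough to compare the laws of $k$. Given $m$, this law is

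$$Q(k\mid m)=\binom mk\tilde z_k(1+m/\Lambda)^{-R}.$$

Let $p=1-e^{-\tau}$ and $N=\lceil D/p\rceil\le K-1$, and let $v_0$ be uniform on $\{0,\dots,N\}$. By (D1), uniformly for $k\le D$ and $m\le N$,

$$Q(k\mid m)\ge n^{-o(1)}\binom mkp^k(1-p)^{m-k}.$$

Every $k\le D$ equals the binomial mode $\lfloor(m+1)p\rfloor$ for some $m\le N$, and the probability of a mode is at least $1/(N+1)$. Hence the law $Q_0$ of $k$ under $v_0$ satisfies $Q_0(k)\ge n^{-o(1)}$ for all $k\le D$.

Put $\mu(m)=\nu(m)(1+m/\Lambda)^R$ for $m\le D$, and $\mu(m)=0$ otherwise. Then $|\mu(m)|\le1$, because $e^{R/\Lambda}\le b$. Let $\varepsilon_k=\sum_m\mu(m)Q(k\mid m)$. This is zero for $k>D$, and (D1) and (D3) give $|\varepsilon_k|\le2n^{-(1+\xi)/2}$ for $k\le D$. The total $t=\sum_m\mu(m)=\sum_k\varepsilon_k$ therefore satisfies $|t|\le n^{-(1+\xi)/2+o(1)}$. It follows that

$$v_1=v_0+\frac{\mu-tv_0}{2(N+1)}$$

is a probability distribution. The $\chi^2$ divergence of its table from that of $v_0$ is at most

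$$\sum_{k\le D}\frac{\varepsilon_k^2}{Q_0(k)}+t^2\le n^{-1-\xi+o(1)}\le\frac1n.$$

Since $\sigma>1$, we have $t=o(e^{-\lambda})$, and so

$$v_1(0)-v_0(0)=\frac{e^{-\lambda}\{1+o(1)\}}{2(N+1)}=n^{-(1+\xi)(b-1)/2-o(1)}.$$

Apply (D2), and let $b$ decrease to $e^\tau$ and $\xi$ to 0. ∎
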